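\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Offset Peeling: A Short Proof of the Rademacher Bound for Random Dropout on GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random dropout is a standard regularizer for graph neural networks (GNNs). The FlexiDrop method of Zhou, Liu and Zhao learns dropout rates from a bound on the Rademacher complexity, in which each layer contributes a weight norm times the Euclidean norm of its retention probabilities. We give a short, self-contained proof of this bound for every $1$-Lipschitz activation that fixes the origin. One contraction lemma, proved in a few lines, removes the loss, the activation and the neighborhood aggregation. The arithmetic--geometric mean inequality removes the weights and the masks. The argument avoids an invalid step in the original proof. It also eliminates the factor $\sqrt{2\log(2d)}$, where $d$ is the input dimension, and lowers the depth factor from $2^L$ to $\min\{2^L,2^{(L+3)/2}\}$.
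\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are often trained with random dropout, and their performance depends on the dropout rates. Zhou, Liu and Zhao~\cite{flexi} proposed to learn these rates by adding a complexity bound to the training loss. Their main result~\cite[Theorem~5]{flexi} concerns an $L$-layer GNN with $N$ nodes, $d$ input features and $C$ classes. It states that
\begin{equation}\label{eq:source}
\mathfrak{R}_{\mathcal S}(\ell\circ f^{(L)})\le
2^{L}C\sqrt{\frac{2\log(2d)}{N}}\;\max_u\|\mathbf x_u\|_\infty
\prod_{l=1}^{L}B^{(l)}\|\mathbf p^{(l)}\|_2 .
\end{equation}
Here $B^{(l)}$ bounds the Euclidean norms of the weight columns in layer $l$, and $\mathbf p^{(l)}$ lists the retention probabilities of that layer.

The difficulty lies in the order of two operations. The network is averaged over the masks $\mathbf r$ before the supremum over the weights is taken, but an activation can be peeled off only with the masks fixed. The proof in~\cite{flexi} exchanges the two operations and later replaces $\E\|\mathbf r^{(l)}\|_2$ by $\|\mathbf p^{(l)}\|_2$. Jensen's inequality goes in the opposite direction, and the two quantities can differ by an unbounded factor.

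We subtract an \emph{offset} before making the exchange. The offset holds all the dependence on the weights, and only its mean over the masks has to be bounded. What remains is free of the weights, so exchanging the operations on it costs nothing.

This paper contributes the following.
\begin{itemize}
\item We prove~\eqref{eq:source} from first principles. The proof consists of one contraction lemma and two short recursive inequalities. It needs no convex hulls, maximal inequality or homogeneity of the activation.
\item The same computation gives a stronger bound, with no logarithmic factor and with depth factor $\min\{2^L,2^{(L+3)/2}\}$.
\end{itemize}

\section{Related Work}

\paragraph{\textbf{Complexity of dropout}}
Gao and Zhou~\cite{gao} showed that dropout reduces a Rademacher complexity exponentially in the depth, with a separate mask for each example and $\ell_1$ constraints on the upper layers. Zhai and Wang~\cite{zhai} bounded the complexity of feed-forward networks in terms of their dropout rate vectors and used the bound as a regularizer. The work~\cite{flexi}, which is closest to ours, carries this approach to graphs. We know of no other proof of~\eqref{eq:source}.

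\paragraph{\textbf{Contraction}}
The contraction principle under a convex function is due to Ledoux and Talagrand~\cite[Theorem~4.12]{lt}. Meir and Zhang~\cite{meir} gave a short proof for expectations, which Maurer~\cite{maurer} extended to vectors. Lei et al.~\cite[Theorem~E.1]{lei} proved a vector version under a convex function. Lemma~\ref{lem:contraction} is a variant of these results. Its proof is Maurer's argument followed by the standard representation of a power as a mixture of hinge functions.

\paragraph{\textbf{Peeling and offsets}}
Removing layers one at a time is the usual route to norm-based bounds; see Neyshabur et al.~\cite{nts}, who also study path norms. Golowich et al.~\cite{grs} observed that peeling inside a convex function damps the factor $2$ lost at each layer, and we use the same effect with moments. Offset Rademacher processes were developed by Liang et al.~\cite{liang} for the square loss. Mou et al.~\cite{mou} applied them to dropout, with an offset given by the variance of the perturbation. Our offsets instead carry the weight constraints through the average over the masks.

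\section{Theoretical Analysis}

This section proves the contraction lemma and describes the model.

\subsection{Rademacher complexity}

Throughout, the symbols $\epsilon_i$ and $\epsilon_{u,j}$ denote independent uniform signs, and $t_+=\max\{t,0\}$.

\begin{definition}[Rademacher complexity]
For a class $\mathcal H$ of real functions and a sample $\mathcal S=(s_1,\dots,s_N)$, put
\[
\mathfrak R_{\mathcal S}(\mathcal H):=\frac1N\,\E\sup_{h\in\mathcal H}\sum_{i=1}^N\epsilon_i h(s_i).
\]
\end{definition}

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\xi_1,\dots,\xi_N$ be independent, symmetric, finitely valued random vectors in $\R^n$. Let $\psi_i:\R^n\to\R$ satisfy $\psi_i(0)=0$ and
\begin{equation}\label{eq:lip}
|\psi_i(z)-\psi_i(z')|\le \E|\langle\xi_i,z-z'\rangle|\qquad(z,z'\in\R^n).
\end{equation}
For a nonempty bounded set $T\subset\R^n\times\R$, put
\[
U=\sup_{(z,t)\in T}\Big[t+\sum_i\epsilon_i\psi_i(z)\Big],\qquad
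V=\sup_{(z,t)\in T}\Big[t+\sum_i\langle\xi_i,z\rangle\Big].
\]
Then $\E U\le\E V$, and $\E U_+^m\le\E V_+^m$ for every $m\ge2$.
\end{lemma}

\begin{proof}
Replace $\epsilon_i\psi_i(z)$ by $\langle\xi_i,z\rangle$ one index at a time. After conditioning on the other terms and absorbing them into $t$, we may assume $N=1$. With suprema over pairs $(z,t),(z',t')\in T$,
\[
2\E U=\sup\big[t+t'+\psi_1(z)-\psi_1(z')\big]
\le\E\sup\big[t+t'+|\langle\xi_1,z-z'\rangle|\big]=2\E V .
\]
The last equality holds because exchanging the two points removes the absolute value, and $\xi_1$ is symmetric.

For general $N$, apply $\E U\le\E V$ to $T\cup\{(0,s)\}$. This gives $\E\max\{U,s\}\le\E\max\{V,s\}$, that is, $\E(U-s)_+\le\E(V-s)_+$. Multiply by $m(m-1)s^{m-2}$ and integrate over $s>0$.
\end{proof}

\subsection{Dropout in graph neural networks}\label{sec:model}

\textbf{Setup.} We use the model of~\cite{flexi}. Each node $u\in\mathcal V=\{1,\dots,N\}$ has features $\mathbf x_u\in\R^d$ and a one-hot label $\mathbf y_u\in\{0,1\}^C$. These pairs form the sample $\mathcal S$, and $X:=\max_u\|\mathbf x_u\|_\infty$. Layer $l$ has fixed aggregation coefficients $a^{(l)}_{u,v}\ge0$ with $\sum_va^{(l)}_{u,v}=1$, and a weight matrix $W^{(l)}=(w^{(l)}_{k,j})$. The hidden widths are arbitrary, and the last layer has $C$ columns. The weights $W=(W^{(1)},\dots,W^{(L)})$ range over
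\[
\mathcal W:=\Big\{W:\ \max_j\|W^{(l)}(:,j)\|_2\le B^{(l)},\ l=1,\dots,L\Big\}.
\]
Input $k$ of layer $l$ is multiplied by a mask $r^{(l)}_k\sim\mathrm{Bernoulli}(p^{(l)}_k)$, and the masks are independent. Suppressing the arguments $W$ and $\mathbf r$, the network computes
\[
h^{(1)}_k(u)=\sum_va^{(1)}_{u,v}x_{v,k},\qquad
f^{(l)}_j(u)=\sum_kr^{(l)}_kw^{(l)}_{k,j}h^{(l)}_k(u),\qquad
h^{(l+1)}_k(u)=\sum_va^{(l+1)}_{u,v}\sigma\big(f^{(l)}_k(v)\big).
\]
Its output at $u$ is $\E_{\mathbf r}f^{(L)}(u)\in\R^C$. The class $\ell\circ f^{(L)}$ consists of the losses $\ell(\E_{\mathbf r}f^{(L)}(u),\mathbf y_u)$ for $W\in\mathcal W$, where $\ell(z,\mathbf y)=\log\sum_je^{z_j}-\langle\mathbf y,z\rangle$ is the softmax cross-entropy.

The activation $\sigma$ is any $1$-Lipschitz function with $\sigma(0)=0$. This normalization is left implicit in~\cite{flexi}, and neither condition can simply be dropped. For $\sigma(t)=\lambda t$, the left side of~\eqref{eq:source} can grow without bound in $\lambda$. For $\sigma(0)\ne0$, it can be positive when $X=0$.

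\textbf{The order of supremum and average.} Consider one node, one layer and one neuron, with $\mathbf x=(1,\dots,1)$ and $p_k=1/d$. Then
\[
\sup_{\|w\|_2\le1}\E_{\mathbf r}\sum_kr_kw_k=\|\mathbf p\|_2=\frac1{\sqrt d},
\qquad
\E_{\mathbf r}\sup_{\|w\|_2\le1}\sum_kr_kw_k=\E\|\mathbf r\|_2\ge\Pr(\mathbf r\ne0)\ge1-\frac1e .
\]
The first-layer estimate in the proof of~\cite[Theorem~5]{flexi} bounds the second quantity by $\sqrt{2\log(2d)/d}$, which is false for large $d$. So the supremum cannot be moved inside the average without some compensation.

\section{Offset Peeling}

We now define the quantity on which the induction runs, and prove the bound.

\subsection{Setup}

Let $g$ be one of the functions $f^{(l)}_j$ or $h^{(l+1)}_k$. Both involve only the masks of layers $1,\dots,l$. An \emph{offset} for $g$ is a bounded function $c\ge0$ of $W$ and of those masks. For a list of nodes $\mathbf v=(v_1,\dots,v_N)\in\mathcal V^N$, with repetitions allowed, and for $m\ge1$, define
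\[
Y_{\mathbf v}(g,c):=\sup_{W\in\mathcal W}\Big(\Big|\sum_{i=1}^N\epsilon_ig(v_i)\Big|-c\Big)_+,
\qquad
\rho_m(g,c):=\max_{\mathbf v}\|Y_{\mathbf v}(g,c)\|_{L^m}.
\]
The $L^m$ norm is taken over the signs only, so $\rho_m(g,c)$ is a function of the masks. By construction,
\begin{equation}\label{eq:split}
\Big|\sum_i\epsilon_ig(v_i)\Big|\le c+Y_{\mathbf v}(g,c),
\end{equation}
where the first term is free of the signs and the second is free of the weights. The cost of the best such splitting is
\[
Q_m(g):=\inf_c\,\sup_{W\in\mathcal W}\E_{\mathbf r}\big[c+\rho_m(g,c)\big].
\]

\subsection{Upper bound of Rademacher complexity}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model},
\[
\mathfrak R_{\mathcal S}(\ell\circ f^{(L)})\le
\min\big\{2^L,2^{(L+3)/2}\big\}\,\frac{CX}{\sqrt N}\prod_{l=1}^LB^{(l)}\|\mathbf p^{(l)}\|_2 .
\]
In particular,~\eqref{eq:source} holds, since $2\log(2d)>1$.
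\end{theorem}

We use one lemma for each half of a layer.

\begin{lemma}[Activation and aggregation]\label{lem:message}
For $m\ge2$, we have $Q_m(h^{(l+1)}_k)\le2^{1/m}Q_m(f^{(l)}_k)$.
\end{lemma}

\begin{proof}
Write $h=h^{(l+1)}_k$, $f=f^{(l)}_k$ and $a=a^{(l+1)}$. Fix an offset $c$ for $f$, the masks, and a list $\mathbf v$. Draw nodes $v_i'$ with $\Pr(v_i'=v)=a_{v_i,v}$, independently of each other and of the signs. Since $\sigma$ is $1$-Lipschitz, condition~\eqref{eq:lip} holds on $\R^{\mathcal V}$ for
\[
\psi_i(z)=\sum_va_{v_i,v}\,\sigma(z_v),\qquad \langle\xi_i,z\rangle=\epsilon_iz_{v_i'} .
\]
Split the absolute value into its two signs, whose contributions have the same law, and apply Lemma~\ref{lem:contraction} to $T=\{(f,-c):W\in\mathcal W\}$:
\[
\E\,Y_{\mathbf v}(h,c)^m
\le2\,\E\sup_W\Big(\sum_i\epsilon_ih(v_i)-c\Big)_+^m
\le2\,\E\sup_W\Big(\sum_i\epsilon_if(v_i')-c\Big)_+^m
\le2\rho_m(f,c)^m .
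\]
Thus $\rho_m(h,c)\le2^{1/m}\rho_m(f,c)$, and the claim follows because $c\ge0$.
\end{proof}

\begin{lemma}[Weights and masks]\label{lem:dropout}
For $m\ge1$, we have $Q_m(f^{(l)}_j)\le B^{(l)}\|\mathbf p^{(l)}\|_2\,\max_kQ_{2m}(h^{(l)}_k)$.
\end{lemma}

\begin{proof}
Omit $l$ and $j$, so that $f=\sum_kr_kw_kh_k$. Discard the indices with $p_k=0$. We may assume that some index remains and that $B>0$, since otherwise $f=0$ almost surely. Put $b_k=Bp_k/\|\mathbf p\|_2$ and $\alpha_k=\frac12(w_k^2/b_k+b_k)$. For every $W\in\mathcal W$,
\begin{equation}\label{eq:alpha}
|w_k|\le\alpha_k,\qquad
\sum_kp_k\alpha_k=\frac{\|\mathbf p\|_2}{2}\Big(\frac{\sum_kw_k^2}{B}+B\Big)\le B\|\mathbf p\|_2 .
\end{equation}

Take any offsets $c_k$ for the $h_k$ and any list $\mathbf v$. Write $Y_k=Y_{\mathbf v}(h_k,c_k)$ and $\tau_k=\rho_{2m}(h_k,c_k)$. By~\eqref{eq:split} and the arithmetic--geometric mean inequality,
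\[
\Big|\sum_i\epsilon_if(v_i)\Big|\le\sum_kr_k|w_k|(c_k+Y_k)
\le\underbrace{\sum_kr_k\Big(|w_k|c_k+\frac{w_k^2\tau_k}{2b_k}\Big)}_{=:\,c}
+\sum_kr_k\frac{b_kY_k^2}{2\tau_k}.
\]
If $\tau_k=0$, then $Y_k=0$ and we read $Y_k^2/\tau_k$ as $0$.

The function $c$ depends on neither the signs nor $\mathbf v$, and it is an offset for $f$. The last sum does not depend on $W$, so it bounds $Y_{\mathbf v}(f,c)$. Since $\|Y_k^2\|_{L^m}\le\tau_k^2$, the triangle inequality gives $\rho_m(f,c)\le\frac12\sum_kr_kb_k\tau_k$. Hence
\[
c+\rho_m(f,c)\le\sum_kr_k\alpha_k(c_k+\tau_k).
\]
The mask $r_k$ is independent of $c_k+\tau_k$, which involves only the masks of earlier layers. By~\eqref{eq:alpha},
\[
\E_{\mathbf r}[c+\rho_m(f,c)]\le\sum_kp_k\alpha_k\,\E_{\mathbf r}[c_k+\tau_k]
\le B\|\mathbf p\|_2\max_k\E_{\mathbf r}[c_k+\tau_k].
\]
Take the supremum over $W$, and then the infimum over each $c_k$.
\end{proof}

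\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The loss.} The gradient of $\ell(\cdot,\mathbf y)$ is a difference of two probability vectors, so $\ell(\cdot,\mathbf y)$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Also $\|\delta\|_\infty\le\E|\sum_j\epsilon_j\delta_j|$ for $\delta\in\R^C$, because $\delta_k=\E[\epsilon_k\sum_j\epsilon_j\delta_j]$. Lemma~\ref{lem:contraction} therefore applies on $\R^{N\times C}$ with $t=0$,
\[
\psi_u(z)=\ell(z_u,\mathbf y_u)-\log C,\qquad
\langle\xi_u,z\rangle=2\sum_j\epsilon_{u,j}z_{u,j}.
\]
Subtracting $\log C$ does not change the complexity, so
\[
N\,\mathfrak R_{\mathcal S}(\ell\circ f^{(L)})
\le2\sum_{j=1}^C\E_\epsilon\sup_W\E_{\mathbf r}\sum_u\epsilon_uf^{(L)}_j(u)
\le2\sum_{j=1}^CQ_1(f^{(L)}_j).
\]
For the last step, \eqref{eq:split} with $\mathbf v=(1,\dots,N)$ bounds the $j$th summand by $\sup_W\E_{\mathbf r}c+\E_{\mathbf r}\E_\epsilon Y_{\mathbf v}(f_j^{(L)},c)$, for every offset $c$.

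\emph{The layers.} Apply Lemmas~\ref{lem:dropout} and~\ref{lem:message} alternately. The moment doubles at each layer, and we obtain
\[
Q_1(f^{(L)}_j)\le2^{\theta}\,\max_kQ_{2^L}(h^{(1)}_k)\prod_{l=1}^LB^{(l)}\|\mathbf p^{(l)}\|_2,
\qquad
\theta:=\sum_{i=1}^{L-1}2^{-i}\le\min\Big\{\frac{L-1}2,\,1\Big\}.
\]

\emph{The input.} The function $h^{(1)}_k$ is free of the weights and masks, and is bounded by $X$. Let $m=2^{L-1}$. A product $\epsilon_{i_1}\cdots\epsilon_{i_{2m}}$ has mean zero unless its indices can be matched in equal pairs. Counting the matchings gives
\[
\E\Big(\sum_i\epsilon_ih^{(1)}_k(v_i)\Big)^{2m}\le1\cdot3\cdots(2m-1)\,N^mX^{2m}\le(mNX^2)^m,
\]
since the $m$ odd factors have arithmetic mean $m$. The offset $c=0$ now yields $Q_{2^L}(h^{(1)}_k)\le2^{(L-1)/2}X\sqrt N$.

The three estimates prove the theorem with the constant $2^{1+\theta+(L-1)/2}\le\min\{2^L,2^{(L+3)/2}\}$.
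\end{proof}

\subsection{Discussion}

\paragraph{\textbf{Comparison with the original proof}}
The argument in~\cite{flexi} imports three results: invariance under convex hulls, scalar contraction, and the complexity bound for $\ell_1$-bounded linear predictors. Here the only comparison tool is Lemma~\ref{lem:contraction}. Sampling a neighbor lets it remove the graph together with the activation. Each neuron is estimated separately, so no random maximum over neurons or features appears, and this is why the logarithm disappears. The one added device is the offset, which replaces the invalid step described in Section~\ref{sec:model}.

\paragraph{\textbf{Scope}}
The proof does not use independence of the masks within a layer. It is also unchanged if $\sigma$ is applied to the input features, since $|\sigma(t)|\le|t|$. If $\sigma$ is $\lambda$-Lipschitz with $\sigma(0)=0$, then multiplying $\xi_i$ and the offset for $h$ by $\lambda$ in Lemma~\ref{lem:message} gives the theorem with an extra factor $\lambda^{L-1}$. Like~\eqref{eq:source}, the theorem concerns the empirical complexity on a fixed graph. A generalization guarantee also requires a sampling model, which we do not study.

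\section{Conclusion}

We have given an elementary proof of the complexity bound behind FlexiDrop, with a smaller constant and no logarithmic factor. A Rademacher sum is split into a part free of the signs and a part free of the weights. Contraction carries this splitting through message passing, and the arithmetic--geometric mean inequality carries it through a dropout layer at the cost $B^{(l)}\|\mathbf p^{(l)}\|_2$.

\end{document}
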